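# An arcsine law for the cost of linear anchoring in self-selected interval surveys

Claude

*Autonomous unpublished manuscript*

**Abstract** Self-selected intervals are used so that respondents are not influenced by numbers supplied by the interviewer. Nonparametric estimation, however, relies on a follow-up question that splits the stated interval into two or three parts, and this question supplies such numbers again. We determine what this costs. The quantity of interest is assumed to have a bounded density on [0, 1], and the split points may lie anywhere in the stated interval. Each respondent's value is pulled linearly toward the split points, with unknown individual weights of total at most $\gamma\in(0,1)$. The weights, the value and the interval may be arbitrarily dependent. If the options are shown together, the minimax integrated squared error for the distribution function, over all sequential designs, is $n^{-(1+\omega)/(1+2\omega)+o(1)}$, where $\omega=(2/\pi)\arcsin\gamma$. This rate is attained without knowing $\gamma$. If the same three options are unfolded into two yes-no questions, an explicit estimator has error $O((\log n)^5/n)$. For nonlinear anchoring curves with slope in $[0,\gamma]$ and $r$ bounded derivatives, the unfolded question has minimax error $n^{-2r/(2r+1)}$ up to logarithmic factors.

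**Keywords** Anchoring · Self-selected intervals · Informative interval censoring · Unfolding brackets · Minimax rate · Harmonic measure

## 1 Introduction

A respondent who says that she spends "between 200 and 500 EUR" a month on food has chosen both numbers herself. If she is then asked whether the amount is below 300, between 300 and 350, or above 350, she has been given two new numbers. Her answer may drift toward them. This is the anchoring effect (Tversky and Kahneman 1974), and avoiding it is a main reason for letting respondents select their own intervals.

The follow-up question is asked because a self-selected interval censors the true value informatively. Belyaev and Kriström (2012, 2015) introduced it in order to estimate the distribution without modeling the choice of interval. Angelov and Ekström (2017) restricted the follow-up to two or three options, proved consistency of a nonparametric maximum likelihood estimator, and left its theoretical accuracy open. Parametric likelihood estimation and quantile regression were treated later (Angelov and Ekström 2019; Angelov et al. 2024). The likelihood of Angelov and Ekström (2017) takes the follow-up answer to be correct. It therefore remains to ask how well the distribution can be estimated when the follow-up causes the very effect that the format was meant to avoid.

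The same tension is familiar in contingent valuation. Hanemann et al. (1991) showed that a second yes-no question increases efficiency. Herriges and Shogren (1996) modeled the anchored value as a weighted average of the true value and the first bid, and found that little of the gain survived a correction for anchoring. Aprahamian et al. (2007) let the weight vary between respondents. These analyses are parametric. Vazquez-Alvarez et al. (2001) derived nonparametric bounds for unfolding brackets under anchoring.

Without anchoring, much is known about rates. One random split point gives current status data and a squared error of order $n^{-2/3}$ (Groeneboom and Wellner 1992). Questions about short intervals do far better, because an answer that is rarely "yes" has small variance. Dai et al. (2026) use this fact and a dyadic decomposition to estimate a distribution function from truthful interval queries at a nearly parametric rate. We use the same variance reduction. The difficulty is that anchoring changes the probability of a short interval by an unknown factor, which does not tend to one as the interval shrinks.

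In this paper, we find the exact minimax exponent for the follow-up with at most three options, under linear anchoring with arbitrary individual weights of total at most $\gamma$. When the options are shown together, the exponent falls from 1 to 2/3 as $\gamma$ goes from 0 to 1, following an arcsine law. When the two split points are mentioned one after the other, the exponent is 1 for every $\gamma<1$. The two formats give identical data for truthful respondents, but under anchoring the unfolded one is better by a power of $n$.

The exponent is determined by a harmonic measure. Such exponents are classical in analytic continuation (see Trefethen 2020), and our upper bound uses Carleman's device of multiplying by an outer function (see Aizenberg 1993). For other uses of complex analysis in minimax theory, see Polyanskiy and Wu (2019).

Section 2 gives the sampling scheme and Sect. 3 the model. The estimators and the theorems are in Sect. 4. Section 5 compares the designs, and Sect. 6 discusses limitations. All theorems are proved in the Appendix.

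## 2 Sampling scheme

Each of $n$ respondents first states an interval $(L,R]\subseteq(0,1]$ containing his or her value $X$ (question Qu1). The endpoints may be rounded in any way. The interviewer may then ask a follow-up question (Qu2) in one of the following forms.

- *2-split.* A point $d\in(L,R)$ is named, and the respondent says whether the value is at most $d$.
- *Simultaneous 3-split.* Two points $d_1<d_2$ in $(L,R)$ are named together, and the respondent selects $(L,d_1]$, $(d_1,d_2]$ or $(d_2,R]$.
- *Unfolded 3-split.* The respondent is asked whether the value is at most $d_1$. Only if the answer is "no" is the same question asked about $d_2$.

The first two forms are those of Angelov and Ekström (2017). We do not confine the split points to a grid, so there is no pilot stage. We assume that Qu2 is answered; refusals that are independent of everything else would only reduce the sample size. Throughout, we write $d_1=c-t$ and $d_2=c+t$.

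A *design* chooses the number and position of the split points, possibly at random, from the current interval and all earlier data. A *simultaneous design* may use the first two forms, and an *unfolded design* the first and the third. Our lower bounds hold for all such designs.

The upper bounds use the following *basic design*. With probability 1/2, ask a 2-split, where $d$ has density proportional to $1/\{\min(d-L,R-d)+1/n\}$ on $(L,R)$. Otherwise ask a 3-split, where $t$ has density proportional to $1/(t+1/n)$ on $(0,(R-L)/2)$ and $c$ is uniform on $(L+t,R-t)$. Including the factor 1/2, the densities of $d$ and of $(c,t)$ satisfy, on their supports,

$$
\frac1{\pi_2(d)}\le 4\log(n+1)\Big\{\min(d-L,R-d)+\frac1n\Big\},\qquad
\frac1{\pi_3(c,t)}\le 2\log(n+1)\Big(t+\frac1n\Big). \tag{1}
$$

## 3 Statistical model

Fix $\Lambda\ge2$ and $\gamma\in(0,1)$. Respondents are described by i.i.d. vectors $(X,L,R,\alpha,\beta)$, independent of the interviewer's randomization. Let $\mathcal P(\gamma)$ be the class of all laws of this vector under which the distribution function $F$ of $X$ has a density bounded by $\Lambda$ and

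$$0\le L<X\le R\le1,\qquad \alpha,\beta\ge0,\qquad \alpha+\beta\le\gamma .$$

A respondent who has heard both split points answers as if the value were

$$Y=(1-\alpha-\beta)X+\alpha d_1+\beta d_2 .$$

This extends the model of Herriges and Shogren (1996) to two anchors and to individual weights. A respondent who has heard only one point $d$ moves part of the way toward it. The value then stays on the same side of $d$, so a 2-split reveals $\mathbb 1\{X\le d\}$.

In a simultaneous 3-split, the lower, middle and upper options are selected when

$$X\le c-Ut,\qquad c-Ut<X\le c+Vt,\qquad X>c+Vt, \tag{2}$$

respectively, where

$$U=1+\frac{2\beta}{1-\alpha-\beta},\qquad V=1+\frac{2\alpha}{1-\alpha-\beta}.$$

Both $U$ and $V$ lie in $[1,\rho]$, where $\rho=(1+\gamma)/(1-\gamma)$. All pairs $(u,1)$ and $(1,v)$ with $u,v\in[1,\rho]$ can occur. In an unfolded 3-split, (2) holds with $U$ replaced by 1.

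For unfolded designs we also consider nonlinear anchoring. Let $r\ge1$ be an integer. In the class $\mathcal P_r(\gamma)$, the weights are replaced by a random curve $Y\in C^r(\mathbb R)$ with

$$Y(X)=X,\qquad 0\le Y'\le\gamma,\qquad |Y^{(j)}|\le\Lambda\quad(2\le j\le r).$$

Here $Y(d)$ is the value after hearing $d$. The two answers tell whether $Y(d_1)\le d_1$, which is equivalent to $X\le d_1$, and whether $Y(d_1)\le d_2$. The linear model is the case of a straight line with slope $\alpha/(1-\beta)$.

For $c\in\mathbb R$ and $t>0$, let $I(c,t)$ be the indicator that these rules lead to the middle option. In every case $I(c,t)\le\mathbb 1\{|X-c|\le\rho t\}$, and hence

$$\mathrm E\,I(c,t)\le2\rho\Lambda t. \tag{3}$$

For a class $\mathcal P$, the minimax risk is

$$\inf\ \sup_{\mathcal P}\ \mathrm E\int_0^1\{\widehat F(x)-F(x)\}^2dx .$$

We denote it by $\mathcal R_n^{\rm sim}(\mathcal P)$ when the infimum is over all estimators and simultaneous designs, and by $\mathcal R_n^{\rm unf}(\mathcal P)$ for unfolded designs. The letter $C$ denotes positive constants that do not depend on $n\ge2$ or on the law in $\mathcal P$.

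## 4 Estimation

We first construct an estimator from a general kernel, and then choose the kernel for each form of the 3-split.

### 4.1 The estimator

Write $\hat f(\xi)=\int f(y)e^{-i\xi y}dy$. Fix a real even Schwartz function $\varphi$ such that $\hat\varphi=1$ on $[-1,1]$, $\hat\varphi=0$ outside $[-2,2]$, and $|\varphi(y)|\le Ce^{-\sqrt{|y|}}$. A Gevrey cutoff $\hat\varphi$ of order less than 2 has these properties. Put

$$f_b(y)=f(y/b)/b,\qquad \psi=\varphi_{1/2}-\varphi,\qquad \Psi(y)=\int_{-\infty}^y\psi .$$

Both $\hat\psi$ and $\hat\Psi$ are supported in $1\le|\xi|\le4$.

Choose $b_0\in(0,1]$, let $b_j=2^{-j}b_0$, and let $J$ be the first index with $b_J\le n^{-1/2}$. Since $F$ is Lipschitz,

$$F(x)=\varphi_{b_0}*F(x)+\sum_{j<J}\mathrm E\,\Psi\Big(\frac{x-X}{b_j}\Big)+O(n^{-1/2}). \tag{4}$$

We estimate each term by weighting the answers with the inverse design density, as is done for binary answers by Lewbel et al. (2011). Fix $x$. For a Schwartz function $f$, define

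$$Z_2[f]=\int_R^\infty f(x-y)\,dy+\mathbb 1\{\text{2-split asked},\ X\le d\}\,\frac{f(x-d)}{\pi_2(d)} .$$

Let $K$ be a real function on $\mathbb R\times(0,\infty)$, let $K_b(y,t)=b^{-2}K(y/b,t/b)$, and let $\ell\ge1$. If $[x-2\ell b,x+2\ell b]\subset(L,R)$, put

$$Z(b)=\mathbb 1\{\text{3-split asked},\ |x-c|\le\ell b,\ t\le\ell b\}\,\frac{I(c,t)K_b(x-c,t)}{\pi_3(c,t)} .$$

Otherwise put $Z(b)=Z_2[\psi_b]$. The estimator $\widehat F(x)$ is the sample mean of $Z_2[\varphi_{b_0}]+\sum_{j<J}Z(b_j)$, truncated to $[0,1]$.

**Proposition 1** *Use the basic design, with either form of the 3-split. Suppose that, for some constant $C_0$, all $x$ and all $b\in(0,b_0]$,*

(a) $\displaystyle \mathrm E\Big|\iint I(c,t)K_b(x-c,t)\,dc\,dt-\Psi\Big(\frac{x-X}{b}\Big)\Big|\le\delta b+\frac{C_0}n$;

(b) $\displaystyle\iint(1+t)^2K(y,t)^2\,dy\,dt\le M^2$;

(c) $\displaystyle\iint_{\max(|y|,t)>\ell}|K(y,t)|\,dy\,dt\le \frac{C_0}n$.

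*Then*

$$\sup_x\mathrm E\{\widehat F(x)-F(x)\}^2\le C\Big\{\frac{(\log n)^3}{n}\Big(\frac1{b_0}+M^2+\ell\Big)+\delta^2b_0^2\Big\}.$$

Condition (a) asks the kernel to cancel the anchoring of each respondent separately. Neither the weights nor the mechanism behind the choice of interval has to be estimated.

### 4.2 The simultaneous 3-split

Define

$$\omega(\gamma)=\frac2\pi\arcsin\gamma,\qquad \kappa(\gamma)=\frac{1+\omega(\gamma)}{1+2\omega(\gamma)} .$$

**Theorem 1** *For every $\gamma\in(0,1)$,*

$$\mathcal R_n^{\rm sim}(\mathcal P(\gamma))=n^{-\kappa(\gamma)+o(1)}\qquad\text{as }n\to\infty .$$

*A single sequence of designs and estimators, depending on neither $\gamma$ nor $\Lambda$, attains this rate for every $\gamma\in(0,1)$. These designs do not use the answers of earlier respondents.*

To see where the exponent comes from, let $w$ be a complex function with $\int_0^\infty(1+\tau)|w(\tau)|\,d\tau<\infty$, and set

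$$K(y,t)=\frac1\pi\,\mathrm{Re}\int_1^4\hat\psi(\xi)\,\xi\,w(\xi t)\,e^{i\xi y}d\xi,\qquad W(s)=\int_0^\infty w(\tau)e^{i\tau s}d\tau . \tag{5}$$

Integrating first in $y$ and then in $t$ gives

$$\int_0^\infty\!\!\int_{z-ut}^{z+vt}K(y,t)\,dy\,dt=\mathrm{Re}\big[\Psi_+(z)\{W(v)-W(-u)\}\big]. \tag{6}$$

Here $\Psi_+(z)=\pi^{-1}\int_1^4\hat\psi(\xi)e^{i\xi z}(i\xi)^{-1}d\xi$ is a Schwartz function with real part $\Psi$.

By (2), anchoring would cancel exactly if $W$ were 1 on $[1,\rho]$ and 0 on $[-\rho,-1]$. But the width $t$ is positive, so $W$ is analytic in the upper half-plane and this is impossible. It can be achieved approximately, at a price in variance. The price is governed by the harmonic measure of

$$E=[-\rho,-1]\cup[1,\rho],$$

whose maximum on the imaginary axis is $\omega(\gamma)$. The lower bound shows that no other design or estimator avoids it.

*Remark 1* The loss arises because the pulls toward the two split points can differ. If it is known that $\alpha=\beta$, then $U=V$, and only $W(v)-W(-v)=1$ is needed. Take an odd function in $C_c^\infty(\mathbb R)$ that equals 1 on $[1,\rho]$, write it as $\int_{\mathbb R}w(\tau)e^{i\tau v}d\tau$, and restrict $w$ to $(0,\infty)$. Proposition 1 with $\delta=0$, $b_0=1$ and $\ell=n^\varepsilon$, for arbitrary $\varepsilon>0$, then gives risk $n^{-1+o(1)}$.

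### 4.3 The unfolded 3-split

After unfolding, the interval $[-\rho,-1]$ shrinks to a point and the obstruction disappears. We use

$$K(y,t)=-\psi(y+t)\,q(t), \tag{7}$$

where $q$ is a probability density on $(0,\infty)$.

**Theorem 2** *Use the basic unfolded design. Let $q$ be the density of a sum of $\lceil\log n\rceil$ independent $\mathrm{Uniform}(0,e)$ variables, and let $b_0=1$ and $\ell=e\lceil\log n\rceil+4(\log n)^2$. Then, for every $\gamma\in(0,1)$,*

$$\sup_{\mathcal P(\gamma)}\ \sup_x\ \mathrm E\{\widehat F(x)-F(x)\}^2\le C\,\frac{(\log n)^5}{n}.$$

The constant depends on $\gamma$ and $\Lambda$, but the procedure does not. Even exact observation of every $X$ gives minimax risk of order $1/n$. The next theorem shows how much of this accuracy is due to linearity.

**Theorem 3** *For every $\gamma\in(0,1)$ and every integer $r\ge1$,*

$$C^{-1}n^{-2r/(2r+1)}\le\mathcal R_n^{\rm unf}(\mathcal P_r(\gamma))\le C(\log n)^3\,n^{-2r/(2r+1)} .$$

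*The lower bound holds even if every respondent with $X>d_1$ reveals $Y(d_1)$ exactly.*

Although $F$ is only assumed Lipschitz, it is estimated at the regression rate for functions as smooth as the anchoring curves.

## 5 Comparison of the designs

With 2-splits alone, the minimax risk over $\mathcal P(\gamma)$ has order $n^{-2/3}$ for every $\gamma$. For the upper bound, draw $d$ uniformly on $(0,1)$ and average $\mathbb 1\{X\le d\}$ over bins of width $n^{-1/3}$; when $d\notin(L,R)$, the indicator is known from Qu1. The lower bound follows from the distribution functions in the proof of Theorem 3 with $r=1$. Table 1 compares this rate with Theorems 1 and 2.

**Table 1** The exponent $a$ in the minimax risk $n^{-a+o(1)}$ under linear anchoring

| $\gamma$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| 2-split only | 0.667 | 0.667 | 0.667 | 0.667 | 0.667 |
| Simultaneous designs | 0.943 | 0.878 | 0.800 | 0.740 | 0.706 |
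| Unfolded designs | 1 | 1 | 1 | 1 | 1 |

The advantage of unfolding does not require linearity. If $2r>1+1/\omega(\gamma)$, unfolded designs have a better exponent over the larger class $\mathcal P_r(\gamma)$ than simultaneous designs have over $\mathcal P(\gamma)$.

Theorem 3 also gives a nonparametric answer to the question of Herriges and Shogren (1996), in terms of rates. If only the slope of the anchoring curve is bounded, the second question does not improve the minimax rate. If the curvature is bounded as well, it improves the rate by a power of $n$.

## 6 Concluding comments

Under individual linear anchoring, three options shown together lose a power of $n$ that is determined by $\arcsin\gamma$. The same options, offered one split point at a time and with a randomized gap, lose at most logarithmic factors.

These conclusions assume that the stated interval contains the true value and that anchoring acts as a pull toward the split points. Yea-saying, which distorts even a single yes-no answer (see van Soest and Hurd 2008), is outside the model. The designs use gaps that shrink with $n$, so the rates do not describe a fixed coarse grid. We have not studied finite-sample performance. The factor $n^{o(1)}$ in Theorem 1 and the exponent for four or more simultaneous options remain undetermined.

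## Appendix

*Proof of Proposition 1* Given the respondent, $Z_2[f]$ has mean $\int_X^\infty f(x-y)\,dy$. Thus $\mathrm EZ_2[\varphi_{b_0}]=\varphi_{b_0}*F(x)$, and (1) gives $\mathrm EZ_2[\varphi_{b_0}]^2\le C(\log n)/b_0$.

Let $b=b_j$ with $j<J$, so that $b\ge1/n$. Suppose first that $[x-2\ell b,x+2\ell b]\not\subset(L,R)$. Then $Z(b)$ has conditional mean exactly $\Psi((x-X)/b)$. Every $d\in(L,R)$ satisfies $\min(d-L,R-d)\le|x-d|+2\ell b$. By (1), the conditional second moment is at most

$$C+C\log n\int\psi_b(y)^2(|y|+3\ell b)\,dy\le C\ell\log n .$$

Suppose next that $[x-2\ell b,x+2\ell b]\subset(L,R)$. All pairs $(c,t)$ with $|x-c|\le\ell b$ and $t\le\ell b$ are then in the support of the design. By (c), the conditional mean of $Z(b)$ differs from the double integral in (a) by at most $C_0/n$. By (1), (3) and (b), these respondents contribute to $\mathrm EZ(b)^2$ at most

$$C\log n\iint t(t+b)K_b(y,t)^2\,dy\,dt\le CM^2\log n .$$

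By (4) and (a), the total bias is at most $2\delta b_0+Cn^{-1/2}$. There are $J+1\le C\log n$ terms, so their sum has second moment at most $C(\log n)^3(1/b_0+M^2+\ell)$. Averaging over the $n$ respondents proves the claim, since truncation to $[0,1]$ cannot increase the error. □

The first lemma is a sequential form of Assouad's lemma (see Tsybakov 2009, Chap. 2).

**Lemma 1** *Consider models indexed by $\theta\in\{-1,1\}^N$, with $(L,R]=(0,1]$ and $F_\theta(x)=x+\sum_k\theta_k\Delta_k(x)$, where the $\Delta_k$ have disjoint supports in $[0,1]$. Let $\theta^k$ be $\theta$ with the $k$-th sign reversed. Suppose that, for every $\theta$ and every permitted question, the Kullback–Leibler divergences of the answer under $\theta$ from the answer under $\theta^k$ sum over $k$ to at most $N/(2n)$. Then every design and estimator has maximal risk at least $(N/2)\min_k\int\Delta_k^2$.*

*Proof of Lemma 1* Let $P_\theta$ be the law of all the data. The chain rule gives $\sum_k\mathrm{KL}(P_\theta,P_{\theta^k})\le N/2$. By the inequalities of Pinsker and Jensen, the total variation distances $\mathrm{TV}(P_\theta,P_{\theta^k})$ average to at most 1/2. On the support of $\Delta_k$, the losses under $\theta$ and $\theta^k$ sum to at least $2\int\Delta_k^2$. The mean of the two corresponding risks is therefore at least $\{1-\mathrm{TV}(P_\theta,P_{\theta^k})\}\int\Delta_k^2$. Sum over $k$ and average over $\theta$. □

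Call $p$ *admissible* if it is an even $C^\infty$ function, not identically zero, with $0\le p\le1$ and compact support in $\{|s|\ge1/2\}$. Put

$$g(y)=\frac1\pi\int\frac{y\,p(s)}{y^2+s^2}\,ds,\qquad \omega_p=\max_y g(y)\in(0,1).$$

If $p$ is replaced by $\mathbb 1_E$, then $g(y)=(2/\pi)\{\arctan(\rho/y)-\arctan(1/y)\}$ for $y>0$. Its maximum is at $y=\sqrt\rho$ and equals

$$\frac2\pi\arctan\frac{\rho-1}{2\sqrt\rho}=\frac2\pi\arcsin\frac{\rho-1}{\rho+1}=\omega(\gamma).$$

Since $|y|/(y^2+s^2)\le1$ for $|s|\ge1/2$, it follows that

$$|\omega_p-\omega(\gamma)|\le\|p-\mathbb 1_E\|_1 . \tag{8}$$

The next lemma supplies both the least favorable models and the kernel.

**Lemma 2** *Let $p$ be admissible and let $T$ be sufficiently large. The following hold with constants independent of $T$.*

(i) *There is a smooth complex function $\mu$, supported in $\operatorname{supp}p$ and with $|\mu|\le3e^T$, for which*

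$$A(\tau)=-\int_{-\infty}^0\mu(s)e^{i\tau s}ds,\qquad B(\tau)=\int_0^\infty\mu(s)e^{i\tau s}ds$$

*have a common value $m$ at $\tau=0$, with $|m|\ge e^{\omega_pT}/(CT)$. Moreover, for $\tau\ge0$,*

$$|A(\tau)|+|B(\tau)|\le\frac{CT^2e^{\omega_pT}}{1+\tau},\qquad |B(\tau)-A(\tau)|\le CT^2\min(1,\tau)^{1/2}. \tag{9}$$

(ii) *There is a function $w$ on $(0,\infty)$ such that*

$$\|\tau^j(\tau\partial_\tau)^lw\|_2\le C_{jl}T^{C_{jl}}e^{\omega_pT}\qquad\text{for all integers }j,l\ge0, \tag{10}$$

*and the function $W$ in (5) satisfies $|W(s)-\mathbb 1\{s>0\}|\le CT^3e^{-(1-\omega_p)T}$ whenever $p(s)=1$.*

*Proof of Lemma 2* Write $\omega=\omega_p$ and define

$$G(z)=\frac i\pi\int\frac{p(s)}{z-s}\,ds,\qquad \Gamma=e^{TG}-1-TG .$$

Both functions are analytic off $\operatorname{supp}p$. They have smooth boundary values from above and below, which we mark by $+$ and $-$, and $G_+-G_-=2p$. In each closed half-plane, $|G^{(l)}(z)|\le C_l(1+|z|)^{-l-1}$.

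In the upper half-plane, $\mathrm{Re}\,G$ is the Poisson integral of $p$, so it lies in $[0,1]$ and has boundary value $p$. In the lower half-plane, $\mathrm{Re}\,G\le0$. Since $p$ is even, $G(iy)=g(y)$ is real, and therefore $\Gamma(iy)\ge0$ for all real $y$. Taylor's formula gives

$$|\Gamma(z)|\le \frac{CT^2}{(1+|z|)^2}\max\{1,e^{T\,\mathrm{Re}\,G(z)}\}. \tag{11}$$

In particular, $|\Gamma_-(s)|\le CT^2(1+|s|)^{-2}$. The same bound holds for $\Gamma_-'=TG_-'(e^{TG_-}-1)$.

(i) Let $\mu=\Gamma_+-\Gamma_-$. It vanishes off $\operatorname{supp}p$, and $|\mu|\le e^T+1+2T\le3e^T$. For $\tau\ge0$, closing the contour upward gives $\int\Gamma_+(s)e^{i\tau s}ds=0$. Closing it downward gives $\int\Gamma_-=0$. Hence

$$B(\tau)-A(\tau)=-\int\Gamma_-(s)(e^{i\tau s}-1)\,ds .$$

As $|e^{i\tau s}-1|\le2\min(1,|\tau s|^{1/2})$, this proves $A(0)=B(0)$ and the second bound in (9).

Rotating the path of integration for $\Gamma_+$ to the imaginary axis gives

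$$B(\tau)=i\int_0^\infty\Gamma(iy)e^{-\tau y}dy-\int_0^\infty\Gamma_-(s)e^{i\tau s}ds .$$

By (11), the first term is at most $CT^2e^{\omega T}/(1+\tau)$ in modulus. The second is at most $CT^2/(1+\tau)$, by one integration by parts when $\tau\ge1$. The function $A$ is bounded in the same way.

At $\tau=0$, the second path can be rotated downward, which yields $m=i\int_{\mathbb R}\Gamma(iy)\,dy$. The integrand is nonnegative. Since $g$ is Lipschitz, the integrand is at least $e^{\omega T}/C$ within distance $1/T$ of a maximizer of $g$. This gives the bound on $|m|$.

(ii) Define

$$S(z)=\frac1{2\pi i}\int_0^\infty\frac{\mu(s)}{s-z}\,ds,\qquad \widetilde S(z)=\frac1{2\pi i}\int_{-\infty}^0\frac{\mu(s)}{s-z}\,ds .$$

By Cauchy's formula, $S+\widetilde S=\Gamma$. Choose $R_0$ so large that $\operatorname{supp}p\subset(-R_0,R_0)$ and $|G|\le\omega$ on $|\zeta|=R_0$. Let $\mathcal C$ be the positively oriented boundary of $\{\mathrm{Re}\,\zeta>1/T,\ |\zeta|<R_0\}$. It encloses exactly the positive part of $\operatorname{supp}p$. On $\mathcal C$ we have $\mathrm{Re}\,G\le\omega+C/T$, so $|\Gamma|\le CT^2e^{\omega T}$.

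For $\mathrm{Re}\,z\le0$, collapsing $\mathcal C$ onto the real axis shows that

$$S(z)=-\frac1{2\pi i}\oint_{\mathcal C}\frac{\Gamma(\zeta)}{\zeta-z}\,d\zeta .$$

Here $|\zeta-z|\ge(1+|z|)/(CT)$. Consequently,

$$|S^{(l)}(z)|\le C_lT^{l+3}e^{\omega T}(1+|z|)^{-l-1},\qquad \mathrm{Re}\,z\le0. \tag{12}$$

The mirror-image contour gives the same bound for $\widetilde S$ when $\mathrm{Re}\,z\ge0$.

On the closed upper half-plane, put

$$W=e^{-TG}S=1-e^{-TG}(1+TG)-e^{-TG}\widetilde S .$$

Use the first expression when $\mathrm{Re}\,z\le0$ and the second when $\mathrm{Re}\,z\ge0$. Where $p(s)=1$, we have $|e^{-TG_+(s)}|=e^{-T}$, and the claimed approximation follows from (12).

Throughout the upper half-plane, $|e^{-TG}|\le1$. The function $1-e^{-TG}(1+TG)$ has modulus at most $T^2|G|^2/2$ and derivative $T^2GG'e^{-TG}$. Leibniz's rule and (12) therefore give

$$|W^{(l)}(z)|\le C_lT^{C_l}e^{\omega T}(1+|z|)^{-l-1}.$$

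Thus $W$ belongs to the Hardy space $H^2$. By the Paley–Wiener theorem it has the form (5) with $w\in L^2(0,\infty)$. The transform of $\tau^j(\tau\partial_\tau)^lw$ is a linear combination of the functions $s^kW^{(k+j)}(s)$, $0\le k\le l$. Plancherel's theorem now gives (10). In particular, $(1+\tau)w$ is integrable and the representation holds pointwise. □

*Proof of Theorem 1*

*Upper bound.* Take an admissible $p$ that equals 1 on $E$, and write $\omega=\omega_p$. Let

$$T=\frac{\log n}{2+4\omega},\qquad b_0=e^{-2\omega T},\qquad \ell=1/b_0,$$

and define $K$ by (5), with $w$ from Lemma 2(ii).

By (2) and a change of scale, the double integral in (a) equals (6) with $z=(x-X)/b$ and $(u,v)=(U,V)$. Since $\mathrm E|\Psi_+((x-X)/b)|\le\Lambda b\|\Psi_+\|_1$, condition (a) holds with $\delta=CT^3e^{-(1-\omega)T}$.

We have $\xi\partial_\xi\{w(\xi t)\}=(\tau\partial_\tau w)(\xi t)$. Plancherel's theorem in $y$ and (10) thus give, for every integer $j\ge0$,

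$$\iint(1+|y|+t)^{2j}K(y,t)^2\,dy\,dt\le C_jT^{C_j}e^{2\omega T}.$$

This proves (b) with $M^2=CT^Ce^{2\omega T}$. By the Cauchy–Schwarz inequality, the integral in (c) is at most $C_jT^{C_j}e^{\omega T}\ell^{1-j}$ for $j\ge2$. As $\ell$ is a positive power of $n$, (c) follows by taking $j$ large.

Both $e^{2\omega T}/n$ and $e^{-2(1-\omega)T}b_0^2$ equal $n^{-(1+\omega)/(1+2\omega)}$. Proposition 1 therefore bounds the risk by

$$C(\log n)^Cn^{-(1+\omega_p)/(1+2\omega_p)} . \tag{13}$$

By (8), $\omega_p$ can be made arbitrarily close to $\omega(\gamma)$.

*Adaptation.* The estimator just constructed depends only on $p$ and $n$; set it to zero if $n$ is too small for Lemma 2. For each rational $\rho'>1$ and integer $k\ge2$, fix an admissible $p$ that equals 1 on $1\le|s|\le\rho'$ and is supported in $1-1/k\le|s|\le\rho'+1/k$. Enumerate these functions.

Apply the basic design to half of the respondents and compute the estimators for the first $n$ functions. For each remaining respondent, draw $d$ uniformly on $(0,1)$ and obtain $\mathbb 1\{X\le d\}$ from Qu1 or from a 2-split. These are bounded regression data with regression function $F$. Select the candidate with the smallest residual sum of squares on them.

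For candidates and responses in $[0,1]$, the selected estimator has risk at most twice the smallest candidate risk plus $C(\log n)/n$ (Györfi et al. 2002, Theorem 7.1). Every function in the list is a candidate for all large $n$. Hence (8) and (13) give the upper bound for every $\gamma$.

*Lower bound.* Take an admissible $p$ supported in $E$, write $\omega=\omega_p$, and fix $\varepsilon\in(0,\omega)$. Let

$$T=\frac{\log n}{2+4\omega-2\varepsilon},\qquad \xi=e^{2\omega T},\qquad N=\lceil\xi e^{-\varepsilon T}\rceil,\qquad h=\frac1{2N}.$$

Then $\xi h$ has order $e^{\varepsilon T}$. Fix a nonzero real $\chi\in C_c^\infty(0,1)$, and put

$$x_k=\tfrac14+(k-1)h,\qquad \Phi_k(x)=e^{i\xi x}\chi\Big(\frac{x-x_k}h\Big),\qquad k=1,\dots,N .$$

The $\Phi_k$ have disjoint supports in $(1/4,3/4)$, and $|\Phi_k'|\le C\xi$.

Let $\nu_0$ be the law of $(U,V)$ that gives weight 1/3 to each of three components: the point $(1,1)$, the uniform law on $[1,\rho]\times\{1\}$, and the uniform law on $\{1\}\times[1,\rho]$. With $\mu$ and $m$ from Lemma 2(i), and with $\delta_1$ the point mass at 1, define the complex measure

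$$\nu_1=-\mu(-u)\,du\otimes\delta_1+\delta_1\otimes\mu(v)\,dv-m\,\delta_1\otimes\delta_1,\qquad u,v\in[1,\rho].$$

Its marginals are $-\mu(-u)\,du$ and $\mu(v)\,dv$, its total mass is $m$, and $|d\nu_1/d\nu_0|\le Ce^T$.

Let $(L,R]=(0,1]$, and give $(X,U,V)$ the law

$$dx\otimes\nu_0+a\sum_k\theta_k\,\mathrm{Re}\{\Phi_k'(x)\,dx\otimes\nu_1\},\qquad 0<x<1,\qquad a=\eta e^{-T}/\xi .$$

For a small constant $\eta>0$, this is a probability law whose density with respect to $dx\otimes\nu_0$ lies in $[1/2,3/2]$. It therefore defines a member of $\mathcal P(\gamma)$. In the notation of Lemma 1, $\Delta_k=a\,\mathrm{Re}(m\Phi_k)$. Since $\xi h\to\infty$, the Riemann–Lebesgue lemma gives, for large $n$ and all $k$,

$$\int\Delta_k^2\ge a^2|m|^2h/C. \tag{14}$$

Fix a question $(c,t)$, with $t=0$ standing for a 2-split. Put

$$D_k^-=-\int_1^\rho\Phi_k(c-ut)\mu(-u)\,du,\qquad D_k^+=\int_1^\rho\Phi_k(c+vt)\mu(v)\,dv .$$

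By (2), reversing $\theta_k$ changes the probabilities of the lower, upper and middle options by at most $2a|D_k^-|$, $2a|D_k^+|$ and $2a|D_k^+-D_k^-|$, respectively. Fourier inversion of $\chi$ gives

$$D_k^-=\frac1{2\pi}\int\hat\chi(\zeta)\,e^{-i\zeta x_k/h}\,e^{i(\xi+\zeta/h)c}\,A\big((\xi+\zeta/h)t\big)\,d\zeta,$$

and the same formula for $D_k^+$ with $B$ in place of $A$.

For $|\zeta|\le\xi h/2$, we have $\xi+\zeta/h\in[\xi/2,3\xi/2]$, and (9) applies. For the other $\zeta$, we use the bounds

$$|A(\tau)|+|B(\tau)|\le Ce^T,\qquad |B(\tau)-A(\tau)|\le Ce^T\min(1,|\tau|),$$

valid for all real $\tau$, together with $|\xi+\zeta/h|\le\xi(1+|\zeta|)$. Since $\hat\chi$ is a Schwartz function, $\int_{|\zeta|>\xi h/2}(1+|\zeta|)|\hat\chi(\zeta)|\,d\zeta\le Ce^{-3T}$. As $\xi t\le e^{2T}$, we obtain

$$|D_k^\pm|\le\frac{CT^2e^{\omega T}}{1+\xi t},\qquad |D_k^+-D_k^-|\le CT^2\min(1,\xi t)^{1/2}. \tag{15}$$

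Both $D_k^-$ and $D_k^+$ vanish unless the support of $\Phi_k$ meets $[c-\rho t,c+\rho t]$. This happens for at most $C(1+t/h)\le C(1+\xi t)$ indices.

Under every $\theta$, respondents with $(U,V)=(1,1)$ have sub-density at least 1/6 on $(0,1)$. The middle option thus has probability at least $t/3$. If $D_k^-\ne0$, then $c-t>1/4$, so the lower option has probability at least 1/24. The same holds for the upper option if $D_k^+\neq0$.

We bound each Kullback–Leibler divergence by the chi-square divergence and use (15). The sum over $k$ is at most

$$Ca^2T^4(1+\xi t)\Big\{\frac{e^{2\omega T}}{(1+\xi t)^2}+\frac{\min(1,\xi t)}t\Big\}\le Ca^2T^4\xi ,$$

where the second term in braces is absent if $t=0$. This bound does not depend on the question, and

$$\frac nN\,a^2T^4\xi\le CnT^4e^{-(2+4\omega-\varepsilon)T}=CT^4e^{-\varepsilon T}\to0 .$$

Lemma 1 and (14) now bound the minimax risk from below by

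$$\frac{a^2|m|^2}C\ge\frac{e^{-2(1+\omega)T}}{CT^2}=\frac{n^{-(1+\omega)/(1+2\omega-\varepsilon)}}{CT^2}.$$

Finally, let $\varepsilon\to0$ and $\|p-\mathbb 1_E\|_1\to0$, and apply (8). □

*Proof of Theorem 2* Here $U=1$. For the kernel (7) and $v\ge1$,

$$\int_0^\infty\!\!\int_{z-t}^{z+vt}K(y,t)\,dy\,dt=\Psi(z)-\int\Psi\big(z+(1+v)t\big)q(t)\,dt .$$

Since $\hat\Psi$ vanishes on $(-1,1)$ and $1+v\ge2$, the last integral has modulus at most

$$C\sup_{|\xi|\ge2}|\hat q(\xi)|\le C\sup_{|\xi|\ge2}\Big(\frac2{e|\xi|}\Big)^{\lceil\log n\rceil}\le\frac Cn .$$

Thus (a) holds with $\delta=0$. The density $q$ is bounded by 1 and supported in $[0,e\lceil\log n\rceil]$, so (b) holds with $M^2=C(\log n)^2$. Condition (c) follows from $|\psi(y)|\le Ce^{-\sqrt{|y|}}$. Apply Proposition 1. □

*Proof of Theorem 3*

*Upper bound.* Let $b_0=n^{-1/(2r+1)}$. Let $Q$ be a distribution function with $Q'\in C_c^\infty(0,1)$, and use (7) with $q(t)=b_0Q'(b_0t)$. Conditions (b) and (c) hold with $M^2=C/b_0$ and $\ell=1/b_0+4(\log n)^2$.

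For $b\le b_0$, put $h=b/b_0\le1$ and

$$H(y)=Q\Big(\frac{Y(y)-y}{2h}\Big).$$

The middle option is selected exactly when $0<Y(d_1)-d_1\le2t$. Changing variables from $c$ to $y=c-t$ and integrating over $t$, we get

$$\iint I(c,t)K_b(x-c,t)\,dc\,dt=-\int\psi_b(x-y)\big[\mathbb 1\{y<X\}-H(y)\big]dy=\Psi\Big(\frac{x-X}b\Big)+\psi_b*H(x).$$

The function $Y(y)-y$ vanishes at $X$ and has slope at most $-(1-\gamma)$. The chain rule therefore gives $|H^{(r)}(y)|\le Ch^{-r}\mathbb 1\{|y-X|\le2h/(1-\gamma)\}$, and so $\mathrm E|H^{(r)}(y)|\le Ch^{1-r}$.

Since $\hat\psi$ vanishes near zero, $\psi$ is the $r$-th derivative of a Schwartz function. Integrating by parts $r$ times yields

$$\mathrm E|\psi_b*H(x)|\le Cb^rh^{1-r}=Cb_0^{r-1}b .$$

Hence (a) holds with $\delta=Cb_0^{r-1}$, and Proposition 1 gives the upper bound.

*Lower bound.* Let $N=\lceil n^{1/(2r+1)}\rceil$ and $h=1/(2N)$. With $\chi$ and $x_k$ as in the proof of Theorem 1, let $(L,R]=(0,1]$ and

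$$F_\theta(x)=x+\eta h^r\sum_k\theta_k\,\chi\Big(\frac{x-x_k}h\Big).$$

Put $\lambda_\theta(d)=(1-d)/\{1-F_\theta(d)\}$ on $(0,1)$, and $\lambda_\theta=1$ elsewhere. This function equals 1 outside $[1/4,3/4]$, and its derivatives of orders $1,\dots,r$ are at most $C\eta$ in absolute value. Define

$$Y(d)=d+(1-\gamma/2)\big[1-d-\{1-F_\theta(X)\}\lambda_\theta(d)\big].$$

Then $Y(X)=X$, $|Y'-\gamma/2|\le C\eta$, and $|Y^{(j)}|\le C\eta$ for $2\le j\le r$. For small $\eta$, the model belongs to $\mathcal P_r(\gamma)$.

For $d\in(0,1)$,

$$Y(d)-d=(1-\gamma/2)(1-d)\,\frac{F_\theta(X)-F_\theta(d)}{1-F_\theta(d)} .$$

Given $X>d$, the last fraction is uniform on $(0,1)$ under every $\theta$. So only the first answer, a Bernoulli variable with mean $F_\theta(d)$, contributes to the divergences, even if $Y(d)$ is then revealed.

At any $d$, at most one coordinate of $\theta$ affects this mean, and then the mean lies in $[1/4,3/4]$. The divergences thus sum to at most $C\eta^2h^{2r}$, which is at most $N/(2n)$ for small $\eta$. Lemma 1 gives risk at least $\eta^2h^{2r}/C$, as claimed. □
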